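# A TWO-VALUED LINEAR DIFFERENTIAL INCLUSION WITH UNIVERSAL RELAXATION GAP, AND THE LIMITS OF DISCRETE APPROXIMATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** For Bolza problems governed by modified one-sided Lipschitzian (MOSL) differential inclusions, Euler approximations with suitably perturbed endpoint constraints converge in value under *relaxation stability*. We determine what can happen without this assumption. For each $k$ we construct a single problem, in a space of large finite dimension, with velocity sets $\{A_+x,A_-x\}$ given by two rational nilpotent matrices, a linear cost, and one linear endpoint constraint. Along polynomial families of initial states, its relaxed and original value functions realize *every* pair $\widehat W\le W$ of functions from $[0,1]^k$ to $[0,1]$ such that $\widehat W$ is lower semicontinuous and $W$ is lower semianalytic. These conditions are also necessary for MOSL problems in separable Hilbert spaces. Consequently, no approximation scheme that is Borel measurable in the initial state converges to the original value for all initial states. Such schemes can fail to approximate optimal solutions even when these exist and relaxation stability holds. For problems of the same form with rational initial states, relaxation stability is $\Sigma^1_1$-hard to decide, and the optimal value need not be a limit of any computable sequence.

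**Keywords.** Differential inclusions; Discrete approximations; Relaxation stability; Value functions; One-sided Lipschitz condition; Analytic sets

**Mathematics Subject Classifications (2020).** 49J21, 49J45, 49M25, 03E15

## 1 Introduction

We consider the generalized Bolza problem $(P)$:

$$\text{minimize }\ J[x]:=\varphi(x(1))+\int_0^1 g(t,x(t),\dot x(t))\,dt \tag{1.1}$$

over absolutely continuous arcs in a separable Hilbert space $\mathcal H$ satisfying

$$\dot x(t)\in F(t,x(t))\ \text{ for a.e. } t\in T:=[0,1],\qquad x(0)=x_0,\qquad x(1)\in\Omega. \tag{1.2}$$

Convexification with respect to velocity gives the *relaxed problem* $(R)$. Denote the optimal values of $(P)$ and $(R)$ by $V(x_0)$ and $\widehat V(x_0)$. Their equality is called *relaxation stability*.

Donchev, Farkhi, and Mordukhovich [9] extended the Lipschitzian theory of discrete approximations [15] to *modified one-sided Lipschitzian* (MOSL) inclusions; see [16] for implicit schemes. They proved that Euler approximations with suitably perturbed endpoint constraints converge in value under relaxation stability. They also showed that stability is necessary if convergence is required for arbitrary perturbations. Their strong approximation of a minimizer $\bar x(\cdot)$ uses discrete problems that contain $\bar x(\cdot)$, and they stress the numerical importance of approximations built from the initial data alone. This leaves three questions.

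1. Can a better scheme recover $V$ *without* relaxation stability? One might tune the endpoint tolerance, penalize the variation of the velocity as in [8], or take several limits in succession.
2. Under relaxation stability, can optimal solutions to $(P)$ be approximated *without knowing one in advance*?
3. Is there a verifiable *necessary and sufficient* condition for relaxation stability?

We give these questions precise forms and answer all three negatively, already for the problem

$$\text{minimize }\langle c,x(1)\rangle\quad\text{subject to}\quad \dot x\in\{A_+x,\,A_-x\},\quad x(0)=x_0,\quad \langle \ell,x(1)\rangle=0. \tag{1.3}$$

We call (1.3) an *elementary problem* if $A_\pm$ are strictly lower triangular rational $N\times N$ matrices and $c,\ell\in\mathbb Q^N$.

Our main result, Theorem 4.2, describes all possible pairs $(\widehat V,V)$ with values in $[0,1]$ along continuous families of initial states indexed by a cube. The only restrictions are that $\widehat V\le V$, that $\widehat V$ is lower semicontinuous, and that the sets $\{V<r\}$ are analytic in the sense of Suslin. Moreover, for each dimension of the cube, *one elementary problem realizes all such pairs*.

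Let us compare this with earlier work. For linear systems with an additive control from a compact set, convexification does not change the reachable set [17]. This fails for bilinear systems [22]. Relaxation gaps are tied to abnormal extremals [10, 19], which yields sufficient conditions for their absence. The characterization of gaps is mentioned as an open question, in a state-constrained setting, in [2]. Reachable sets and optimal costs of analytic systems may fail to be subanalytic [13].

Non-Borel value functions are familiar in dynamic programming on Borel spaces [3, 4], where an arbitrary Borel set can be placed in the data. An elementary problem, in contrast, is specified by finitely many rational numbers. Diophantine equations were used to prove undecidability of control and matrix problems in [5, 18]. Infinite computations in finite time were realized by *discontinuous* piecewise constant fields in [1, 6], and the encoding of infinite branches by tilings appears in [11]. We draw on these three ideas. The new ingredient is a pair of polynomial vector fields whose feasible relaxed trajectories correspond exactly to *packings* of $T$ by intervals from a prescribed Diophantine family. The ordinary trajectories correspond to packings of full measure.

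Section 2 collects the assumptions and auxiliary facts. Section 3 constructs the two vector fields. Section 4 proves the universality theorem, together with a free-endpoint version for inclusions of Pliś type. Section 5 answers the three questions.

Throughout, $\mathbb N:=\{0,1,\ldots\}$, and $\mathcal N$ is the space of sequences $b=(b_1,b_2,\ldots)$ in $\mathbb N$ with the product topology. A *rational ball* has a rational center and a positive rational radius. We abbreviate "recursively enumerable" to r.e.

## 2 Basic Assumptions and Preliminaries

A mapping on $T\times Y$ is *almost continuous* if it is continuous on $T_\varepsilon\times Y$ for compact sets $T_\varepsilon\subset T$ of measure arbitrarily close to one. By a *MOSL problem* we mean (1.1), (1.2) under the following assumptions, taken from [9].

**(A1)** $F$ has nonempty compact values, is almost continuous, and is bounded on bounded sets.

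**(A2)** There are $L\in\mathbb R$ and an almost continuous $f\colon T\times\mathbb R_+\to\mathbb R_+$, bounded on bounded sets and with $f(t,0)=0$, such that the following holds for a.e. $t$. For all $x_1,x_2$ and $v_1\in F(t,x_1)$, some $v_2\in F(t,x_2)$ satisfies
$$\langle x_1-x_2,v_1-v_2\rangle\le L|x_1-x_2|^2,\qquad |v_1-v_2|\le f(t,|x_1-x_2|).$$

**(A3)** $g$ is almost continuous, $|g|$ is majorized by a summable function of $t$, $\varphi$ is continuous, and $\Omega$ is closed.

Elementary problems are Lipschitzian and hence MOSL. Put $G(t,x):=\{(v,g(t,x,v))\mid v\in F(t,x)\}$. Problem $(R)$, with cost $\widehat J$, is obtained by replacing $F$ with $\overline{\rm co}\,F$ and $g$ with
$$\widehat g(t,x,v):=\min\{\vartheta\mid (v,\vartheta)\in\overline{\rm co}\,G(t,x)\}.$$

A subset of a Polish space $Y$ is *analytic* if it is the projection of a closed subset of $Y\times\mathcal N$. Its complement is then *coanalytic*. A function $W$ is *lower semianalytic* if all the sets $\{W<r\}$ are analytic. We use four classical facts.

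**(F1)** Continuous images of Borel sets are analytic. Countable unions and intersections of analytic sets are analytic. Some analytic subset of $[0,1]$ is not Borel [12, §14].

**(F2)** There are two disjoint coanalytic subsets of $[0,1]$ that no Borel set separates [12, §35].

**(F3)** There is a uniformly decidable sequence of trees $\mathcal T_1,\mathcal T_2,\ldots$ on $\mathbb N$ such that
$$S:=\{i\ge1\mid \mathcal T_i\text{ has an infinite branch}\}$$
is $\Sigma^1_1$-complete [21, Chapter 16]. In particular, $S$ is not *arithmetical*: it cannot be defined from a decidable relation by finitely many quantifiers over integers.

**(F4)** Every r.e. subset of $\mathbb N^j$ is a projection of the set of zeros, in natural numbers, of an integer polynomial (the Davis–Putnam–Robinson–Matiyasevich theorem [14]).

**Proposition 2.1. (Necessary Properties of Value Functions)** *For every MOSL problem, $\widehat V\le V$, the function $V$ is lower semianalytic, and $\widehat V$ is lower semicontinuous.*

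**Proof.** The inequality is obvious. Passing to a.e. convergent subsequences shows that the feasible arcs of $(P)$, with arbitrary initial points, form a closed subset of the Polish space $W^{1,1}(T;\mathcal H)$ and that $J$ is continuous. The set $\{V<r\}$ is the image under $x(\cdot)\mapsto x(0)$ of the feasible arcs with $J<r$. It is therefore analytic.

Now let $x_0^j\to x_0$ with $\widehat V(x_0^j)\le r$. Take feasible relaxed arcs $x_j$ from $x_0^j$ with $\widehat J[x_j]\le r+1/j$. For $t\in[-1,0)$, extend $F$ by the constant compact set $\overline{\rm co}\{x_0^j\mid j\ge1\}$, and extend $x_j$ by $(t+1)x_0^j$. The extended arcs are relaxed trajectories from the origin of one inclusion satisfying (A1) and (A2). Such trajectories form a compact set in the uniform norm [9, Lemma 2.2(i)]. Thus a subsequence converges uniformly to a feasible relaxed arc $x$ with $x(0)=x_0$.

The pairs $(\dot x_j,\widehat g(\cdot,x_j,\dot x_j))$ are integrably bounded selections of $\overline{\rm co}\,G(t,x_j(t))$. A further subsequence converges weakly in $L^1$ to a pair $(\dot x,\vartheta)$. By Mazur's theorem and the continuity of $G(t,\cdot)$, this pair is a selection of $\overline{\rm co}\,G(t,x(t))$. Hence $\widehat g(t,x,\dot x)\le\vartheta$ a.e., and $\widehat V(x_0)\le r$. □

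**Lemma 2.2. (Diophantine Unions of Algebraic Sets)** *Let $\mathcal Q$ be an r.e. family of rational polynomials of degree at most four in a fixed list of real variables $U$. There are $d'\ge1$, nonempty sets $N_Q\subset\mathbb N^{d'}$ for $Q\in\mathcal Q$, and an integer polynomial $E$ such that, for $n'\in\mathbb N^{d'}$ and real $U$,*
$$E(n',U)=0\iff n'\in N_Q\ \text{ and }\ Q(U)=0\ \text{ for some }Q\in\mathcal Q.$$

**Proof.** Multiply each $Q$ by the least common denominator of its coefficients, and split the resulting coefficient vector into its positive and negative parts $b^+,b^-$. The set of pairs so obtained is r.e. By (F4), it is the projection of the natural zeros of a polynomial $\Delta(b^+,b^-,n'')$. Put $n':=(b^+,b^-,n'')$ and
$$E(n',U):=\Delta(n')^2+\Big(\sum_{|\iota|\le4}(b_\iota^+-b_\iota^-)U^\iota\Big)^2.$$
Let $N_Q$ consist of the zeros of $\Delta$ that begin with the pair associated with $Q$. □

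Two polynomial vector fields $f_\pm$ are *triangular* if each of their components depends only on the preceding coordinates. The system

$$\dot X=\frac{1+u}{2}f_+(X)+\frac{1-u}{2}f_-(X),\qquad |u|\le1, \tag{2.1}$$

is then solved on $T$ by successive integrations. The next lemma is the standard finite Carleman linearization; cf. [7].

**Lemma 2.3. (Linearization of Triangular Systems)** *Let $f_\pm$ be triangular with rational coefficients. Any finite list of monomials can be enlarged to a vector of monomials $\mathcal M(X)$ such that $\mathcal M'(X)f_\pm(X)=A_\pm\mathcal M(X)$, where $A_\pm$ are strictly lower triangular rational matrices.*

**Proof.** Assign positive integer weights to the coordinates successively, so that the weight of each coordinate exceeds the weighted degrees of the corresponding components of $f_\pm$. Differentiation along $f_\pm$ then lowers weighted degree. Take all monomials up to a sufficiently large weighted degree, ordered by that degree. □

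By measurable selection and uniqueness for linear equations, the relaxed trajectories of $\dot x\in\{A_+x,A_-x\}$ from $\mathcal M(X(0))$ are exactly the arcs $\mathcal M(X(\cdot))$ with $X$ solving (2.1).

## 3 Description of Feasible Trajectories by Diophantine Packings

Fix $d\ge2$, $k\ge0$, and a rational polynomial $D(n,p,q,\pi,\zeta_1)$ that is *symmetric in $p$ and $q$*. Here $n$ has $d$ components, $\pi$ has $k$ components, and the other variables are scalar. We use *types* $j\in\{0,1,\ldots,d,*\}$, where $*:=d+1$, and put

$$m:=4d+5,\qquad \lambda_j:=\frac1{j+2},\qquad \Lambda(n):=1+2\lambda_0+\lambda_*+2\sum_{i=1}^d\lambda_in_i.$$

A *block* is a triple $B=(p,q,n)$ with $0\le p<q\le1$ and *label* $n\in\mathbb N^d$. Its *amplitude* is $a:=(q-p)/(4\Lambda(n))$. Form the word

$$j_1\ldots j_l:=0\ \,1^{n_1}\cdots d^{\,n_d}\ *\ d^{\,n_d}\cdots1^{n_1}\ \,0, \tag{3.1}$$

where exponents denote repetition. Let $w_B$ be the broken line on $[p,q]$ with slopes $\pm1$ whose successive vertex values are

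$$0,\ \ a,\ \ -\lambda_{j_1}a,\ \lambda_{j_1}a,\ \ \ldots,\ \ -\lambda_{j_l}a,\ \lambda_{j_l}a,\ \ -a,\ \ 0. \tag{3.2}$$

Its total variation is $4a\Lambda(n)=q-p$, as required. It is odd about $(p+q)/2$, so its ascending segment of type $*$ crosses zero at this midpoint.

A *packing* $\mathcal B$ is a possibly empty or infinite family of blocks whose open intervals $(p,q)$ are pairwise disjoint. Its control $u_{\mathcal B}$ equals $\dot w_B$ on each block $B$ and zero elsewhere. The packing is *admissible for $\pi$* if each of its blocks satisfies

$$D\Big(n,\,p,\,q,\,\pi,\ n_1a^m+\sum_{\widetilde B\text{ before }B}2\widetilde n_1\widetilde a^{\,m}\Big)=0. \tag{3.3}$$

**Theorem 3.1. (Trajectories as Packings)** *There are triangular rational polynomial vector fields $f_\pm$ in the variables*
$$X=(\tau,\pi,w,e,v,h,z,\zeta,y),\qquad \pi\in\mathbb R^k,\quad z\in\mathbb R^d,\quad \zeta\in\mathbb R^2,$$
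*the others being scalar, with the following properties. Let $X$ solve (2.1), with all initial coordinates zero except possibly $\pi$ and $\zeta_2$. Then $\tau=t$, $\pi$ is constant, $\dot w=u$, and $y\ge0$. Moreover,*

$$w(1)=e(1)=y(1)=0 \tag{3.4}$$

*if and only if $u=u_{\mathcal B}$ a.e. for a packing $\mathcal B$ admissible for $\pi$. In this case the set $Z:=\{t\mid w(t)=e(t)=0\}$ is the complement of the open intervals of $\mathcal B$, the coordinates $v,h,z$ vanish on $Z$, and*

$$\zeta_i(1)-\zeta_i(0)=\sum_{B\in\mathcal B}2n_ia^m,\qquad i=1,2. \tag{3.5}$$

**Proof.** The coordinates $e,v$ will enforce the shape (3.2). The coordinate $h$ marks the position in the word (3.1), $z$ counts its letters, and $y$ accumulates violations.

**Part 1. The vector fields.** Put $\rho_j:=\lambda_j^2/(1-\lambda_j^2)$, and define polynomials in $(w,e,v)$ by

$$\kappa_j:=\frac e{1-\lambda_j^2},\qquad g_j:=v-ew^2+\rho_je^2,\qquad \chi_j:=\frac{1}{2\lambda_j(1-\lambda_j^2)^{2d+2}}\prod_{i\ne j}\frac{g_i}{\rho_i-\rho_j}.$$

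Since $g_i-g_j=(\rho_i-\rho_j)e^2$, we have

$$g_j=0\quad\Longrightarrow\quad \chi_j=\frac{\kappa_j^{2d+2}}{2\lambda_j}\quad\text{and}\quad\chi_i=0\ \text{ for } i\ne j. \tag{3.6}$$

Set $(\delta_0,\theta_0):=(1,3/2)$, $(\delta_i,\theta_i):=(0,1)$ for $1\le i\le d$, and $(\delta_*,\theta_*):=(2,0)$. Let
$$\psi:=\sum_j(4\lambda_j^m+\delta_j)\chi_j,\qquad H:=h-2w^m+w\psi.$$

By symmetry, $D(n,s-\sigma,s+\sigma,\pi,\zeta_1)=\widetilde D(n,s,\sigma^2,\pi,\zeta_1)$ for a rational polynomial $\widetilde D$. Choose an integer $M$ so large that
$$\Phi:=\kappa_*^M\,\widetilde D\big(z/\kappa_*^m,\ \tau-w,\ 4\kappa_*\Lambda(z/\kappa_*^m)^2,\ \pi,\ \zeta_1\big)$$
is a polynomial in $X$. Define
$$\Pi_j:=g_j^2+(H^2-\theta_j^2\kappa_j^m)^2+\sum_{j<i\le d}z_i^2\quad(0\le j\le d),\qquad \Pi_*:=g_*^2+H^4+\Phi^2,$$
and let $\Pi$ be the product of these $d+2$ polynomials. The components of $f_\pm$ are as follows.

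| | $\tau$ | $\pi$ | $w$ | $e$ | $v$ | $h$ | $z_i$ | $\zeta_i$ | $y$ |
|---|---|---|---|---|---|---|---|---|---|
| $f_+$ | $1$ | $0$ | $1$ | $0$ | $2we$ | $2mw^{m-1}-\psi$ | $h\chi_i$ | $\chi_i$ | $\Pi$ |
| $f_-$ | $1$ | $0$ | $-1$ | $2w$ | $0$ | $0$ | $0$ | $0$ | $v^2$ |

These fields are triangular and $\dot y\ge0$. Thus $y(1)=0$ is equivalent to

$$(1+u)\Pi=0\quad\text{and}\quad(1-u)v=0\qquad\text{a.e. on }T. \tag{3.7}$$

Direct differentiation shows that $e$, $g_j$, $\chi_j$, $\psi$, $H$, and $\tau-w$ are first integrals of $f_+$.

A *stroke* of type $j$ and amplitude $a>0$ is a time interval on which $u=1$, $g_j=0$, $\kappa_j=a^2$, and $w$ runs from $-\lambda_ja$ to $\lambda_ja$. At both its ends, $v=0$ and $e+w^2=a^2$. By (3.6), the integral of $\chi_j$ over the stroke is $a^m$, and the other $\chi_i$ vanish. Since $m$ is odd, $h-H=2w^m-w\psi$ is odd in $w$. Therefore, over the stroke,

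$$h\ \text{ goes from }\ H+\tfrac12\delta_ja^m\ \text{ to }\ H-\tfrac12\delta_ja^m,\qquad \Delta z_j=Ha^m,\qquad \Delta\zeta_j=a^m. \tag{3.8}$$

The last two formulas apply when the indicated coordinate exists. All other components of $z$ and $\zeta$ stay constant.

On a stroke of type $j$ we have $g_i\ne0$ for $i\ne j$, so $\Pi=0$ means $\Pi_j=0$. By (3.8), this amounts to the following three rules.

**(S1)** The *level* $h/a^m$ makes the transition $2\to1$ or $-1\to-2$ if $j=0$, the transition $1\to1$ or $-1\to-1$ if $1\le j\le d$, and the transition $1\to-1$ if $j=*$.

**(S2)** If $j\le d$, then $z_i=0$ for all $i>j$.

**(S3)** If $j=*$, then $\Phi=0$.

In particular, a stroke of type $i\in\{1,\ldots,d\}$ adds $a^{2m}$ to $z_i$ at level $1$ and subtracts $a^{2m}$ at level $-1$.

**Part 2. Admissible packings satisfy (3.4).** Follow the control of one block, starting with $(w,e,v,h,z)=0$ at time $p$. On the first segment, $e=v=0$ and $h=2w^m$, so $\Pi_d=0$. This segment ends at level $2$. On the descending segments, $v=0$, $e=a^2-w^2$, and $h,z$ are constant. The intervening ascending segments are thus strokes of amplitude $a$ with the types (3.1).

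By (3.8), these strokes obey (S1) and (S2), and the last one ends at level $-2$ with $z=0$. Hence the final segment again has $e=v=0$, $h=2w^m$, and $\Pi_d=0$. All of $w,e,v,h,z$ return to zero at time $q$.

For a packing, join these solutions and extend them by zero outside the blocks. They have a common Lipschitz constant, since solutions of a triangular system with zero data are uniformly bounded over times at most one. The joined function is therefore Lipschitzian. Outside the blocks its derivative vanishes a.e., as does the right-hand side of its equations with $u=0$. It thus gives the corresponding components of the solution generated by $u_{\mathcal B}$. Outside the blocks we also have $v=\Pi_d=0$ and $\chi_j=0$ for all $j$.

The description of $Z$ and formula (3.5) follow. On the stroke of type $*$ of a block,
$$z/\kappa_*^m=n,\qquad \tau-w=\frac{p+q}2,\qquad 4\kappa_*\Lambda(n)^2=\Big(\frac{q-p}2\Big)^2,$$
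and $\zeta_1$ equals the last argument in (3.3). So (S3) is equivalent to (3.3). We conclude that *the control of a packing satisfies (3.4) exactly when the packing is admissible.*

**Part 3. Every control satisfying (3.4) comes from a packing.** We repeatedly use the fact that an absolutely continuous function has derivative zero a.e. on its zero set.

*Step 1: the components of $\{v\ne0\}$ are strokes.* On such a component, (3.7) gives $u=1$ and $\Pi=0$. Hence $e$ and all $g_j$ are constant, and some $g_j$ vanishes. Since $v$ is zero at the left end and $\dot v=2we$, we have $e\ne0$. As $e(1)=0$, the component ends before time $1$. Thus $v=e(w^2-\rho_je)$ vanishes at both ends. Since $w$ increases, $e>0$ and $w$ runs from $-\sqrt{\rho_je}$ to $\sqrt{\rho_je}$. This is a stroke of amplitude $\sqrt{\kappa_j}$.

*Step 2: $u=-1$ a.e. on $\{v=0,\ e\ne0\}$.* Almost everywhere on this set, $0=\dot v=(1+u)we$. This proves the claim where $w\ne0$. Where $w=0$, all the numbers $g_j=\rho_je^2$ are nonzero, so $\Pi>0$ and (3.7) applies.

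*Step 3: the components of $\{e\ne0\}$.* Let $(t_1,t_2)$ be one of them, so that $e(t_1)=e(t_2)=0$. The derivative of $e+w^2$ is $(1+u)w$. It vanishes a.e. in $(t_1,t_2)$ outside the strokes, and its integral over each stroke is zero. Hence $e+w^2$ takes one value $a^2$, with $a:=|w(t_1)|$, at all points of $[t_1,t_2]$ not interior to a stroke.

All the strokes in $(t_1,t_2)$ therefore have amplitude $a$. There are none if $a=0$. Otherwise each lasts at least $2\lambda_*a$, so there are finitely many. Their closures lie in $(t_1,t_2)$. Consequently $u=-1$ and $e=a^2-w^2$ near both ends of the component.

Suppose that $w(t_1)=-a$, which includes the case $a=0$. Then $e<0$ just after $t_1$, and hence on all of $(t_1,t_2)$. There are no strokes, $w$ decreases throughout, and $e(t_2)<0$, a contradiction. Thus $w(t_1)=a>0$ and $e>0$ on $(t_1,t_2)$. Just before $t_2$, the function $w$ decreases and $|w|<a$, so $w(t_2)=-a$.

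*Step 4: the components of $T\setminus Z$.* Let $p$ be the last zero of $w$ before $t_1$, and let $q$ be its first zero after $t_2$. By Step 3, every component of $\{e\ne0\}$ begins with $w>0$ and ends with $w<0$. Hence $e=0$ on $[p,t_1]\cup[t_2,q]$, and $v=0$ there by Step 1. On these two intervals, $0=\dot e=(1-u)w$ gives $u=1$ a.e., and so $\Pi=0$. As $\kappa_j=\psi=0$, this forces $h=2w^m$. Therefore

$$h(t_1)=2a^m,\qquad h(t_2)=-2a^m. \tag{3.9}$$

The interval $(p,q)$ is a component of $T\setminus Z$. Every component arises in this way: otherwise $e=0$ and $u=1$ throughout it, although $w$ vanishes at both ends. On $Z$ we have $u=\dot w=0$ a.e.

*Step 5: the order of the strokes.* Between the strokes in $(t_1,t_2)$, the coordinates $h,z$ are constant. By (3.9) and (S1), the first and last strokes have type $0$, and exactly one has type $*$. All the others have types in $\{1,\ldots,d\}$. They occur at level $1$ before $*$ and at level $-1$ after it.

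By (S2), $z=0$ on the first and last strokes. Each type $i\in\{1,\ldots,d\}$ thus occurs the same number $n_i$ of times before and after $*$. Between strokes, $z_i/a^{2m}$ counts the earlier strokes of type $i$ if $*$ has not yet occurred, and the later ones otherwise. Rule (S2) now makes the types nondecreasing before $*$ and nonincreasing after it.

The types therefore form the word (3.1), and $w=w_B$ for $B=(p,q,n)$. Thus $u$ is the control of a packing, which is admissible by Part 2. □

## 4 Universality of Original and Relaxed Value Functions

A subset of $\mathbb R^j$ is *effectively closed* if its complement is the union of an r.e. family of open rational balls. The same term applies in $\mathbb R^j\times\mathcal N$, using products of such balls with the cylinders $[\sigma]$ of sequences that begin with a finite word $\sigma$. Finite unions and intersections of effectively closed sets are effectively closed.

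**Theorem 4.1. (Prescribed Sets of Original and Relaxed Costs)** *Let $k\ge0$ and $I:=[0,1]^{k+1}$. Let $K\subset I$ and $\Gamma\subset I\times\mathcal N$ be effectively closed. There are an elementary problem, a polynomial map $x_0\colon\mathbb R^k\to\mathbb R^N$, and a Borel map $\beta\colon C(T;\mathbb R^N)\to\mathcal N$ with the following properties. For $\pi\in[0,1]^k$ and the initial state $x_0(\pi)$, all feasible relaxed arcs have nonnegative cost, and for every $r\in[0,1]$:*

**(i)** *$(R)$ has a feasible arc of cost $r$ if and only if $(\pi,r)\in K$.*

**(ii)** *$(P)$ has a feasible arc of cost $r$ if and only if $(\pi,r)\in K$ and $(\pi,r,b)\in\Gamma$ for some $b\in\mathcal N$.*

**(iii)** *Every feasible arc $x$ of $(P)$ of cost $r$ satisfies $(\pi,r,\beta(x))\in\Gamma$.*

*If $K=I$, then $x_0(\cdot)$ can be taken with rational coefficients.*

**Proof.** Write $Y=(\pi,r)$.

**Step 1. A tree for $\Gamma$.** By exhausting open balls with closed ones, write the complement of $\Gamma$ as $\bigcup_{i\ge1}E_i\times[\sigma_i]$ for a computable sequence of *closed* rational balls $E_i$ and words $\sigma_i$.

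A *node* of length $l\ge0$ is a sequence $\nu=((b_1,B_1),\ldots,(b_l,B_l))$ of natural numbers and closed rational balls such that $B_j\cap E_i=\emptyset$ whenever $i\le j$ and $(b_1,\ldots,b_j)$ begins with $\sigma_i$. The nodes form a decidable tree, and

$$(Y,b)\in\Gamma\iff\text{some infinite branch }(b_j,B_j)_{j\ge1}\text{ has }Y\in B_j\text{ for all }j. \tag{4.1}$$

Indeed, if $(Y,b)\in\Gamma$, then $B_j$ has to avoid only finitely many closed balls, none of which contains $Y$. Conversely, if $(Y,b)\in E_i\times[\sigma_i]$, then no permitted $B_j$ contains $Y$ once $j$ is large.

Consider the disjoint sets
$$T_0:=\{1/2\},\qquad T_l:=[\,1-2^{-l-1},\ 1-2^{-l-1}+2^{-l-3}\,]\quad(l\ge1).$$
To the nodes $\nu$ of length $l\ge1$, assign computably pairwise disjoint rational intervals $I_\nu=[s_\nu-\varepsilon_\nu,s_\nu+\varepsilon_\nu]\subset T_l$ with $\varepsilon_\nu>0$. If the last ball of $\nu$ has center $Y_\nu$ and radius $r_\nu$, put
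$$L_\nu(s,Y):=\frac{(s-s_\nu)^2}{\varepsilon_\nu^2}+\frac{|Y-Y_\nu|^2}{r_\nu^2}-1.$$
The equation $L_\nu(s,Y)=0$ has a real solution $s$ exactly when $Y$ belongs to that ball, and every solution lies in $I_\nu$. For the empty node, put $L_\emptyset:=s-1/2$.

**Step 2. The permitted blocks.** Write the complement of $K$ as the union of a computable sequence of open rational balls $O_i$, $i\ge1$, with centers $Y_i$ and radii $r_i$. Put $\varepsilon_i:=2^{-i-6}$, $s_i:=1/2-16\varepsilon_i$, and $M_i:=\max_{Y\in I}|Y-Y_i|^2$.

Let $\mathcal Q$ consist of the following polynomials in $(n_1,n_2,p,q,Y)$.

- *Fillers*, for rational $0\le p_0<q_0\le1/2$:
$$n_1^2+n_2^2+(p-p_0)^2+(q-q_0)^2.$$
- *Tests*, for $i\ge1$:
$$Q_i:=n_1^2+(n_2-1)^2+(q-p-3\varepsilon_i)^2+\Big(M_i\frac{(p-s_i)^2}{\varepsilon_i^2}-|Y-Y_i|^2+r_i^2\Big)^2.$$
- *Links*, for a node $\nu$ and an immediate successor $\nu'$:
$$n_1^2+n_2^2+L_\nu(p,Y)^2+L_{\nu'}(q,Y)^2.$$

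If $K=I$, omit the tests. Apply Lemma 2.2 and put $d:=d'+2$, $n:=(n_1,n_2,n')$. This fixes $m$ and $\Lambda$. With $n^\circ:=(1,0,\ldots,0)$ and $\gamma:=\frac12(16\Lambda(n^\circ))^m$, define
$$D_0(n,p,q,\pi,\zeta_1):=\big(|n-n^\circ|^2+p^2\big)\,E(n',n_1,n_2,p,q,\pi,\gamma\zeta_1).$$
Let $D$ be the product of $D_0$ and the polynomial obtained from it by exchanging $p$ and $q$.

Every zero of a member of $\mathcal Q$ has $p<q$. Hence the exchanged factor never vanishes on a block. Each block of an admissible packing is thus a filler, a test, a link, or an *initial block* $(0,q,n^\circ)$.

There is at most one initial block. It precedes all other blocks and is the only one with $n_1\ne0$. By (3.5), the number $r:=\gamma\zeta_1(1)$ equals $(4q)^m$ if this block is present and zero otherwise. In (3.3), all the other blocks are therefore evaluated at the same point $Y=(\pi,r)$. If $r\le1$, the initial block lies in $[0,1/4]$.

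For $Y\in I$, an $i$th test block exists exactly when $Y\notin O_i$. Any such block has $|p-s_i|\le\varepsilon_i$. It therefore lies in $[s_i-\varepsilon_i,s_i+4\varepsilon_i]$ and contains $[s_i+\varepsilon_i,s_i+2\varepsilon_i]$. The former intervals are disjoint, lie in $(1/4,1/2)$, and accumulate only at $1/2$. In particular, a packing contains at most one $i$th test.

The contribution of this test to $\zeta_2$ is at most
$$\omega_i:=\max_{n'\in N_{Q_i}}\ 2\Big(\frac{3\varepsilon_i}{4\Lambda(0,1,n')}\Big)^m>0.$$
The maximum is attained because $\Lambda$ has finite sublevel sets in $\mathbb N^d$, and it does not depend on $Y$. Put $\omega:=\sum_i\omega_i<\infty$, with $\omega:=0$ if the tests were omitted.

**Step 3. The elementary problem.** Apply Theorem 3.1 to $D$. Start with the given $\pi$, with $\zeta_2(0)=-\omega$, and with all other coordinates zero. Minimize $\gamma\zeta_1(1)$ subject to

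$$\big(y+w^2+e^2+\zeta_2^2\big)(1)=0. \tag{4.2}$$

Apply Lemma 2.3 to a list containing all coordinates and all monomials in (4.2). This gives an elementary problem with $x_0(\pi):=\mathcal M(X(0))$. The coefficients of $x_0(\cdot)$ are rational when $\omega=0$.

Since $y\ge0$, the feasible relaxed arcs correspond to the admissible packings whose tests contribute exactly $\omega$. Their costs are nonnegative by (3.5). Since $\dot w=u$, such an arc is ordinary exactly when $|u|=1$ a.e., that is, when the packing covers almost all of $T$.

**Step 4. Verification.** Let $Y=(\pi,r)\in I$. A feasible packing of cost $r$ must contain every test, so $Y\in K$. Conversely, let $Y\in K$. Take the initial block of length $r^{1/m}/4$, or none if $r=0$, and take each test with a maximizing label. This packing is feasible and has cost $r$, which proves (i).

Suppose also that $(Y,b)\in\Gamma$. The uncovered part of $[0,1/2]$ differs from an open set by a countable set, so it can be covered a.e. by nonoverlapping fillers. Take a branch $\nu_0=\emptyset,\nu_1,\ldots$ as in (4.1), and choose $t_l$ with $L_{\nu_l}(t_l,Y)=0$. The links $[t_l,t_{l+1}]$ cover $[1/2,1)$. Fillers and links do not change $\zeta$, so we obtain a feasible ordinary arc of cost $r$.

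Conversely, consider a feasible packing of full measure and cost $r\le1$. Only links meet $(1/2,1)$, and each link runs from some $T_l$ to $T_{l+1}$. The gap between $T_l$ and $T_{l+1}$ is contained in every such link and meets no other link. Hence there is exactly one link for each $l$.

Consecutive links must share an endpoint, since they do not overlap and no other block meets the intervening set $T_{l+1}$. The intervals $I_\nu$ are disjoint, so the second node of each link is the first node of the next. We obtain an infinite branch whose balls all contain $Y$. Now (4.1) gives (ii).

For this arc, $Z\cap[1/2,1)$ consists of the endpoints of the links. Thus, for each $l\ge1$, the node of length $l$ on the branch is the unique one for which $Z$ meets $I_\nu$. For fixed $\nu$, the continuous arcs whose $w$- and $e$-coordinates have a common zero in $I_\nu$ form a closed subset of $C(T;\mathbb R^N)$. Enumerate the nodes, and define $\beta(x)_l$ as the last integer of the first node of length $l$ with this property, or zero if there is none. The map $\beta$ is Borel and satisfies (iii). □

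We now remove the effectiveness requirement by adding one parameter to the initial state.

**Theorem 4.2. (Characterization of Value Functions and a Universal Problem)** *For every $k\ge1$ there are an elementary problem and a polynomial map $x_0\colon\mathbb R\times\mathbb R^k\to\mathbb R^N$ such that the following are equivalent for any functions $\widehat W,W\colon[0,1]^k\to[0,1]$.*

**(a)** *$\widehat W\le W$, the function $\widehat W$ is lower semicontinuous, and $W$ is lower semianalytic.*

**(b)** *For some $\alpha\in[0,1]$, the value functions of this elementary problem satisfy*
$$\widehat V(x_0(\alpha,\xi))=\widehat W(\xi),\qquad V(x_0(\alpha,\xi))=W(\xi)\qquad\text{for all }\xi\in[0,1]^k,$$
*and both infima are attained.*

**(c)** *$\widehat W$ and $W$ are the relaxed and original values of some MOSL problem in a separable Hilbert space along a continuous family of initial states indexed by $[0,1]^k$.*

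**Proof.** For $i\ge1$, let $U_i$ be the set of real $\alpha$ for which the fractional part of $4^{i-1}\alpha$ lies in $(1/3,3/4)$. Given a set $\mathcal I$ of positive integers, put $\alpha:=2\sum_{i\in\mathcal I}4^{-i}$. That fractional part then lies in $[1/2,2/3]$ if $i\in\mathcal I$ and in $[0,1/6]$ otherwise. Hence $\alpha\in U_i$ exactly when $i\in\mathcal I$.

Enumerate computably all open rational balls $O_i\subset\mathbb R^{k+1}$ and all products $O_i'$ of such balls with cylinders. The sets
$$K:=[0,1]^{k+2}\setminus\bigcup_{i\ge1}U_{2i}\times O_i,\qquad \Gamma:=\big([0,1]^{k+2}\times\mathcal N\big)\setminus\bigcup_{i\ge1}U_{2i-1}\times O_i'$$
are effectively closed. Since $\mathcal I$ is arbitrary, they have the following property.

**(U)** Any closed sets $K_0\subset[0,1]^{k+1}$ and $\Gamma_0\subset[0,1]^{k+1}\times\mathcal N$ are the sections of $K$ and $\Gamma$ at a common $\alpha\in[0,1]$.

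Apply Theorem 4.1 to $K$ and $\Gamma$, with $\pi=(\alpha,\xi)$. This fixes the elementary problem and $x_0(\cdot)$.

Clearly (b) implies (c), and (c) implies (a) by Proposition 2.1. Assume (a). The set $K_0:=\{(\xi,r)\mid\widehat W(\xi)\le r\le1\}$ is closed. Its subset
$$\{(\xi,r)\mid W(\xi)\le r\le1\}=[0,1]^{k+1}\cap\bigcap_{j\ge1}\ \bigcup_{s\in\mathbb Q}\ \{W<s\}\times(s-1/j,\infty)$$
is analytic, and so is the projection of a closed set $\Gamma_0$. Choose $\alpha$ by (U). By Theorem 4.1, the feasible costs not exceeding $1$ form the interval $[\widehat W(\xi),1]$ for $(R)$ and the interval $[W(\xi),1]$ for $(P)$. This proves (b). □

Without endpoint constraints, every MOSL problem is stable with respect to relaxation, by the Bogolyubov-type theorem [9, Theorem 4.2]. It is observed in [9] that changing one sign turns Pliś' counterexample [20] into a MOSL inclusion. The same sign separates the absence of gaps from their universality. Given an elementary problem, consider minimizing $|\langle c,x(1)\rangle|+16|s(1)|$, with *no endpoint constraint*, subject to $(x(0),s(0))=(x_0,0)$ and

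$$\begin{cases}\dot x\in\{2A_+x,2A_-x\},\quad \dot s=0,&t\le1/2,\\[2pt] \dot x=0,\quad \dot s=|\langle\ell,x\rangle|+\epsilon\,{\rm sign}(s)\sqrt{|s|},&t>1/2.\end{cases} \tag{4.3}$$

**Corollary 4.3. (Free Endpoints and the Role of the MOSL Condition)** *Suppose that the values of the elementary problem satisfy $0\le\widehat V(x_0)\le V(x_0)\le1$. For $\epsilon=1$, the relaxed and original values of the free-endpoint problem for (4.3) are $\widehat V(x_0)$ and $V(x_0)$. For $\epsilon=-1$, its two values coincide. In particular, every pair in Theorem 4.2(a) is realized by one free-endpoint problem satisfying (A1) and (A3).*

**Proof.** Let $\epsilon=1$. If $\langle\ell,x(1/2)\rangle=0$, then $s\equiv0$ is a solution and is the best choice. Otherwise $s>0$ and $\dot s\ge\sqrt s$ on $(1/2,1]$. Then $s(1)\ge1/16$, so the cost is at least $1$. This proves the first assertion. For $\epsilon=-1$, the square-root term is nonincreasing and Hölder continuous. Hence (A2) holds and [9, Theorem 4.2] applies. □

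## 5 Obstructions to Discrete Approximations of the Original Problem

For a single problem, some sequence of numbers always converges to the optimal value. An approximation *scheme* must obtain that sequence from the data in a uniform way. We first require only Borel dependence on the initial state.

This requirement covers the Euler approximations of (1.3) with any Borel choice of grids and endpoint tolerances. Indeed, their values are minima of finitely many extended-real-valued Borel functions, one for each sequence of signs. It also covers added penalties on the number of switchings. Further sequential limits preserve Borel measurability.

In the next two theorems, the elementary problem and $x_0(\cdot)$ are those of Theorem 4.2 with $k=1$.

**Theorem 5.1. (Failure of Value Convergence for All Borel Schemes)** *There is $\alpha\in[0,1]$ such that, for every sequence of Borel functions $V_j\colon[0,1]\to[-\infty,\infty]$,*
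$$\Big|\liminf_{j\to\infty}V_j(\xi)-V(x_0(\alpha,\xi))\Big|\ge\frac12\qquad\text{for uncountably many }\xi\in[0,1].$$

**Proof.** Take a non-Borel analytic set $\mathcal A\subset[0,1]$. Apply Theorem 4.2 with $\widehat W=0$ and with $W$ equal to $0$ on $\mathcal A$ and $1$ elsewhere. If the assertion failed, $\mathcal A$ would differ from the Borel set $\{\liminf_jV_j<1/2\}$ by a countable set. □

The next result concerns a family of problems to each of which the strong convergence theorem [9, Theorem 5.1] applies. It shows that the minimizer used in the discrete problems of that theorem cannot in general be replaced by Borel information about the data.

**Theorem 5.2. (Failure of Solution Convergence under Relaxation Stability)** *There is $\alpha\in[0,1]$ with the following properties for the initial states $x_0(\alpha,\xi)$, $\xi\in[0,1]$.*

**(i)** *For every $\xi$, problem $(P)$ has an optimal solution and $V=\widehat V=0$.*

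**(ii)** *No Borel map $[0,1]\to C(T;\mathbb R^N)$ assigns to every $\xi$ an optimal solution to $(P)$.*

**(iii)** *There are no Borel maps $z_j\colon[0,1]\to C(T;\mathbb R^N)$ such that, for every $\xi$, the sequence $z_j(\xi)$ is relatively compact and all its limit points are optimal solutions to $(P)$.*

**Proof.** We use Novikov's classical obstruction to Borel uniformization. Let $\mathcal A_0,\mathcal A_1$ be the complements of the sets in (F2). They are analytic and cover $[0,1]$. Choose closed sets $\Gamma^i\subset[0,1]\times\mathcal N$ projecting onto $\mathcal A_i$. Apply (U) to
$$K_0:=[0,1]^2,\qquad \Gamma_0:=\big\{\big(\xi,0,(i,b_1,b_2,\ldots)\big)\ \big|\ i\in\{0,1\},\ (\xi,b)\in\Gamma^i\big\}.$$
Theorem 4.1 gives (i).

A map as in (ii), composed with the first coordinate of $\beta$, would give a Borel function $i(\xi)\in\{0,1\}$ with $\xi\in\mathcal A_{i(\xi)}$. The Borel set $\{i=0\}$ would contain the complement of $\mathcal A_1$ and miss the complement of $\mathcal A_0$. This contradicts (F2).

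Given maps as in (iii), let $\mathcal L(\xi)$ be the nonempty compact set of limit points of $z_j(\xi)$. For each continuous arc $x$, the function
$${\rm dist}(x;\mathcal L(\xi))=\liminf_{j\to\infty}\|x-z_j(\xi)\|$$
is Borel in $\xi$. By the Kuratowski–Ryll-Nardzewski selection theorem, $\mathcal L$ has a Borel selection, contrary to (ii). □

Finally we consider problems whose data, including the initial state, are all rational. Recall the $\Sigma^1_1$-complete set $S$ from (F3).

**Theorem 5.3. (Relaxation Stability and Optimal Values for Rational Data)**

**(i)** *There are an elementary problem and a computable sequence of rational initial states $x_0^i$ such that relaxation stability holds at $x_0^i$ if and only if $i\in S$. Hence no arithmetical condition on the data is necessary and sufficient for relaxation stability of elementary problems with rational initial states.*

**(ii)** *There are an elementary problem and a rational initial state for which*
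$$\widehat V=0,\qquad V=2\sum_{i\ge1,\ i\notin S}3^{-i}.$$
*This value $V$ cannot be obtained from a computable array of rational numbers by finitely many successive lower or upper limits.*

**Proof.** In both parts we apply Theorem 4.1 with $K=I$. Thus $\widehat V=0$ and $x_0(\cdot)$ has rational coefficients.

For (i), take $k=1$. Let $\Gamma$ consist of the points $(\pi,r,b)\in I\times\mathcal N$ such that either $r=1$, or else
$$r=0,\qquad \pi=\frac1{b_1+1},\qquad (b_2,b_3,\ldots)\ \text{ is a branch of }\mathcal T_{b_1+1}.$$
This set is effectively closed. At $x_0^i:=x_0(1/i)$, the original value is $0$ for $i\in S$ and $1$ otherwise.

For (ii), take $k=0$. Split $b\in\mathcal N$ computably into sequences $b^0,b^1,\ldots\in\mathcal N$. Let $\Gamma$ consist of the pairs $(r,b)\in[0,1]\times\mathcal N$ such that $b^i$ is a branch of $\mathcal T_i$ whenever $b^0_i\ne0$, and
$$r\ge2\sum_{i:\ b_i^0=0}3^{-i}.$$
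A violation of either condition is witnessed by a finite part of $b$ and a rational open interval containing $r$. So $\Gamma$ is effectively closed. The least possible $r$ is obtained by taking $b_i^0\ne0$ exactly for $i\in S$, which gives the stated value.

If this value resulted from finitely many limits of a computable array, the set of rationals below it would be arithmetical. Its ternary digits, all equal to $0$ or $2$, can be computed from that set. Then $S$ would be arithmetical, contrary to (F3). □

By Corollary 4.3, Theorem 5.3 also holds for the free-endpoint problems (4.3) with $\epsilon=1$. Thus, already for these Hölder semialgebraic inclusions, the MOSL condition cannot be replaced by an arithmetical condition that is both necessary and sufficient for equality of the original and relaxed values.

**Remark 5.4. (Scope of the Results)** The dimension $N$ comes from (F4) and Lemma 2.3. It is very large, and we have not estimated it. The examples are degenerate, since (4.2) requires a nonnegative quantity to vanish. We make no claim about generic problems or low dimensions.

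Lower semianalytic functions are Lebesgue measurable, so Theorem 5.1 does not exclude Borel schemes that converge for almost every $\xi$. For computable schemes, Theorem 5.3(ii) needs no parameter family: every such scheme fails on one and the same problem with rational data.
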